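# Leakage between Predictors in Bayesian Effect Selection for Location-Scale Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike and slab priors for distributional regression decide separately for each distributional parameter whether a covariate matters. We ask whether an effect ends up in the right predictor. For the normal beta prime spike and slab prior in a Gaussian location-scale model with $D$ regions of $m$ observations each, we show that a pure location effect can be selected as a scale effect, although both predictors contain the truth. For fixed $m$, exchangeable effects and the usual prior elicitation, this happens for every bounded location effect with positive excess kurtosis. We then determine the sample size that rules out such leakage for all location effects. For a spike of fixed width it is exactly $m\ge D+2a-1$, where $a$ is the shape parameter of the prior, for exchangeable as well as Markov random field effects. For exchangeable effects and a point mass spike, the threshold rises to $D^{3/2}/(64\sqrt{\log D})$, with sharp constant. We also obtain the sharp threshold for narrow continuous spikes.

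## 1 Introduction

A main attraction of distributional regression is that it can tell which feature of a response distribution a covariate acts on. Klein, Carlan, Kneib, Lang and Wagner (2021) turned this into a selection procedure. Their normal beta prime spike and slab (NBPSS) prior gives each effect in each predictor its own inclusion indicator. Reading these indicators separately presupposes that an effect on one parameter does not switch on the indicator of another.

For example, their analyses of undernutrition and of house prices select the regional effect for both the mean and the scale. One would like to conclude that regions differ in variability as well as in level. Could differences in level alone produce such a finding, and how much data is needed to exclude this? We answer the question for a Gaussian model with one regional effect per predictor. The underlying testing problem is easy: the within-region sums of squares do not depend on the means, so they give exact tests of equal variances from two observations per region. Any leakage is therefore caused by the prior.

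Theory for the NBPSS prior and its predecessor in Scheipl, Fahrmeir and Kneib (2012) has concentrated on prior shapes, posterior propriety and the decomposition of effects (Klein et al., 2021; Bach and Klein, 2024). Consistency of Bayes factors is known for a random effect in the mean of a homoscedastic model (Wang and Sun, 2013) and for comparing a fixed number of variances (Dablander et al., 2020). For the mixed location-scale models of Hedeker, Mermelstein and Demirtas (2008), simulations by Jeanselme, Palma and Barrett (2025) show that omitting a location covariate biases the scale predictor. They find little impact of non-normal random effects.

The closest theoretical work that we know of is Finocchio and Schmidt-Hieber (2020). In a Neyman–Scott model, they prove that i.i.d. priors on the means can make the posterior of a common variance inconsistent, and that a Gaussian scale mixture restores consistency. The NBPSS prior is such a mixture, and we show that this repair does not extend to heterogeneity of variances.

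Three known ideas enter our arguments. A common shrinkage factor can badly bias a single coordinate (Efron and Morris, 1972). The score for a variance component at zero is proportional to the squared score plus the second derivative of the log-likelihood (Chesher, 1984). Finally, conflicts between sources of information are resolved by comparing tails (O'Hagan and Pericchi, 2012; Gagnon, 2023). Our contributions are the following.

- For fixed $m$, positive excess kurtosis of the location effect drives the inclusion probability of an absent scale effect to its largest possible value.
- For a spike of fixed width, leakage is excluded uniformly over all location effects if and only if $m\ge D+2a-1$. Below this threshold, a large shift in one region is removed from the location predictor and attributed to the scale.
- For narrow spikes, a location effect acts on the selection like an explicit additional scale effect. This gives a criterion for each individual effect and sharp worst-case thresholds. It also shows that a location effect can hide a real scale effect.

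Section 2 specifies the model, Section 3 states the results and Section 4 discusses them. All proofs are in the Appendix.

## 2 Bayesian Effect Selection with Two Regional Effects

### 2.1 Observation Model

Let $D\ge3$ and $m\ge2$, and write $\kappa=D-1$ and $\nu=m-1$. We observe independent responses

$$y_{si}\sim \mathrm N(\mu_s,e^{\gamma_s}),\qquad s=1,\dots,D,\quad i=1,\dots,m, \tag{M1}$$

with predictors

$$\mu=\beta_1\mathbf 1+f_1,\qquad \gamma=\beta_2\mathbf 1+f_2 .\tag{M2}$$

We call $f_1$ the location effect and $f_2$ the scale effect. The data are generated by deterministic vectors $\mu^0,\gamma^0$, which may change with $D$. We take both to be centred, since a shift of the data is absorbed by $\beta_1$ and a fixed rescaling only changes the hyperparameter $b_1$ below.

### 2.2 The Normal Beta Prime Spike and Slab Prior

The intercepts have flat priors. Independently for $k=1,2$,

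$$f_k\mid\tau_k^2\sim\mathrm N(0,\tau_k^2K^-),\tag{M3}$$

$$\tau_k^2\mid\delta_k,\psi_k^2\sim\mathrm{Ga}\Big(\tfrac12,\tfrac1{2r_k^{1-\delta_k}\psi_k^2}\Big),\qquad \psi_k^2\sim\mathrm{IG}(a,b_k),\qquad \mathbb P(\delta_k=1)=\tfrac12 .\tag{M4}$$

Here $K^-$ is the Moore–Penrose inverse of a precision matrix $K$, and $0\le r_k<1$. The value $r_k=0$ stands for a point mass spike at $\tau_k=0$. We abbreviate

$$b=b_2,\qquad r=r_2,\qquad \varrho=r^{2a/(2a+1)},\qquad v=m\tau_1^2,\qquad x=\nu\tau_2^2/2 .$$

The slab density of $x$ is proportional to $x^{-1/2}(1+x/(\nu b))^{-a-1/2}$, and the spike has $rb$ in place of $b$. Writing $\Pi(\cdot\mid y)$ for the posterior, the inclusion probability of the scale effect for $r>0$ is therefore

$$\pi_{\rm in}=\Pi(\delta_2=1\mid y)=\mathbb E\Big[\frac{R(x)}{1+R(x)}\,\Big|\,y\Big],\qquad R(x)=\Big(\frac{x+r\nu b}{\varrho\,(x+\nu b)}\Big)^{a+1/2}.\tag{1}$$

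The function $R$ increases from $\sqrt r$ to $r^{-a}$, so that

$$\frac{\sqrt r}{1+\sqrt r}\le\pi_{\rm in}\le\frac1{1+r^a}.\tag{2}$$

For $r=0$ we have $\pi_{\rm in}=\Pi(x>0\mid y)$. The scale effect is *selected* if $\pi_{\rm in}\ge1/2$.

### 2.3 Conditions and Special Cases

Unless stated otherwise, limits refer to $D\to\infty$. We assume throughout:

- **(a.1)** $K$ is positive semidefinite with kernel spanned by $\mathbf 1$. Its non-zero eigenvalues are at most $\lambda$, and their product is at least one.
- **(a.2)** $a>0$ and $\lambda$ are fixed, $\log m=O(\log D)$, and $\log b_k=o(\log D)$ for $k=1,2$.

Condition (a.1) holds for *exchangeable effects*, where $K=P:=I-\mathbf 1\mathbf 1'/D$. By the matrix tree theorem, it also holds for *Markov random fields* on connected maps with a bounded number of neighbours per region.

Klein et al. (2021) elicit $b$ and $r$ by requiring that $\|f_2\|_\infty\le c_0$ has probability $\alpha<1/2$ under the slab and $1-\alpha$ under the spike. For $K=P$, the prior satisfies $\|f_2\|_\infty/(\tau_2\sqrt{2\log D})\to1$ in probability. Their rule then gives

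$$b\asymp1/\log D,\qquad \sqrt r\to q_\alpha/q_{1-\alpha},\tag{3}$$

where $q_\alpha$ is the $\alpha$-quantile of $|t_{2a}|$.

## 3 Properties of the Inclusion Probability

### 3.1 Small Regions

We begin with a fixed number of observations per region. Let

$$k_4=\frac1D\sum_s(\mu_s^0)^4-3\Big(\frac1D\sum_s(\mu_s^0)^2\Big)^2$$

be the fourth cumulant of the true location effect.

**Theorem 1.** *Let $K=P$, $\gamma^0=0$ and let $m$ be fixed. Suppose that $\|\mu^0\|_\infty$ is bounded and $\liminf k_4>0$. Then there is $\tau_0>0$ such that $\Pi(\tau_2\le\tau_0\mid y)\to0$ in probability. In particular, if $b\to0$ as in (3), or if $r=0$, then*
$$\pi_{\rm in}=\frac1{1+r^a}+o_P(1).$$

The proof is given in Appendix A.2.

**Remark 1.** The assumption holds, for example, if a tenth of the regions share a common shift of any fixed non-zero size. With the defaults $a=5$ and $\alpha=0.1$, the inclusion probability of the absent scale effect then has a limit above $1-10^{-11}$.

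### 3.2 Large Effects and an Exact Threshold

Next we allow arbitrary location effects and any $K$ satisfying (a.1).

**Theorem 2.**

1. *Fix $D$, the prior and $m<D+2a-1$. Take any data set that is non-constant within each region, add $A$ to the observations of one region, and let $A\to\infty$. Then, for all $L,\varepsilon>0$,*
$$\Pi(\tau_2>L,\ \|f_1\|\le A^\varepsilon\mid y)\to1,\qquad \pi_{\rm in}\to\frac1{1+r^a}.$$
2. *Let $m\ge D+2a-1$ and $\gamma^0=0$. There is a constant $L$ such that, with probability tending to one, $\Pi(x>L\mid y)\le e^{-D}$ holds simultaneously for all values of the regional sample means. If $mb\varrho\to\infty$, then uniformly in $\mu^0$,*
$$\pi_{\rm in}=\frac{\sqrt r}{1+\sqrt r}+o_P(1).$$

The proof is given in Appendix A.4. One additional observation per region thus moves the worst case from the upper end of (2) to the lower end.

**Remark 2.** The marginal NBPSS prior has a re-descending score, which suggests that very large effects are left unshrunk. Part 1 shows that this can fail once the scale is modelled too. Explaining the shift through $f_1$ costs a factor $A^{-(\kappa+2a)}$, because all $\kappa$ coefficients share one importance parameter. Explaining it through the variance of that region costs only $A^{-m}$, up to logarithms.

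### 3.3 Narrow Spikes

By (2), $\pi_{\rm in}$ can only tend to zero if $r\to0$. A narrow spike, however, reacts to much smaller values of $\tau_2$, so a finer analysis is needed. Define

$$B_0=\frac1{1+m\|\mu^0\|^2/\kappa},\qquad \phi_s=(B_0\mu_s^0)^2,\qquad \Delta=\frac m{2\kappa}\|P(\gamma^0+\phi)\|^2 .$$

Here $B_0$ is the shrinkage factor that the posterior learns for the location effect, so $\phi_s$ is the squared shrinkage bias in region $s$. The selection boundary is

$$\Delta^*=\max(\Delta_1,\Delta_2),\qquad \Delta_1=\sqrt{\frac{2\log(m\sqrt D)}{D}},\qquad \Delta_2=\nu b\varrho .$$

We use two further conditions.

- **(b.1)** $K=P$, $m\ge D+2a-1$ and $r\to0$, where $r=0$ is allowed.
- **(b.2)** $\Delta_0:=\frac m{2\kappa}(\|\gamma^0\|^2+\|\phi\|^2)$ satisfies $\Delta_0\to0$ and $\Delta_0=O(\max(\Delta,\Delta^*))$.

Since $u/(1+u)^2\le1/4$, every location effect satisfies

$$\|\phi\|\le\sum_s\phi_s\le\frac{\kappa}{4m}.\tag{4}$$

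If $\gamma^0=0$, this gives $\Delta_0\le\kappa/(32m)$ and $\Delta_0-\Delta\le1/(32m)$. Condition (b.2) then holds for all $\mu^0$ as soon as $m/D\to\infty$.

**Theorem 3.** *Assume (b.1) and (b.2), and fix $\eta\in(0,1)$.*

1. *If $\Delta\ge(1+\eta)\Delta^*$, the scale effect is selected with probability tending to one. If $r=0$, then $\pi_{\rm in}\to1$ in probability.*
2. *If $\Delta\le(1-\eta)\Delta^*$ and $m/D\to\infty$, it is selected with probability tending to zero. If $r=0$, then $\pi_{\rm in}\to0$ in probability.*

The proof is given in Appendix A.6. The indicator responds to $\gamma^0+\phi$, rather than to $\gamma^0$.

### 3.4 Required Sample Size

Let $\mathcal R$ be the supremum over all $\mu^0$ of the probability that the scale effect is selected when $\gamma^0=0$.

**Corollary 4.**

1. *Suppose that $Db\varrho\to\infty$ and $\limsup r<1$, as for fixed hyperparameters with $r>0$ or under (3). Then $\mathcal R=1$ if $m<D+2a-1$, and $\mathcal R\to0$ if $m\ge D+2a-1$.*
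2. *Suppose that $K=P$ and $Db\varrho\to0$. Let*
$$m^*=\min\left\{\sqrt{\frac{D}{32\,b\varrho}},\ \frac{D^{3/2}}{64\sqrt{\log D}}\right\},$$
*where the first term is infinite for $r=0$. For every $\eta\in(0,1)$, we have $\mathcal R\to1$ if $m\le(1-\eta)m^*$, and $\mathcal R\to0$ if $m\ge(1+\eta)m^*$.*

The proof is given in Appendix A.7.

**Remark 3.** For $D+2a-1\le m\le(1-\eta)m^*$, the harmful effect constructed in the proof is a shift in a single region, and its size tends to zero. If $m/D\to\infty$, the same effect also produces false negatives. By Theorem 3, the scale effect $\gamma^0=-P\phi$ is selected when this location effect is absent and is missed when it is present.

## 4 Summary and Discussion

Independent selection priors do not lead to separate decisions for location and scale. The importance parameter of the location effect adapts only to its second moment. Where the effect is concentrated in few regions, the shrinkage bias remains in the residuals and is read as heteroscedasticity. A simple check is to recompute $\pi_{\rm in}$ with a flat prior on $\mu$, since the result then depends only on the within-region sums of squares.

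The results are asymptotic and do not show that the empirical findings of Klein et al. (2021) are spurious. In particular, $D^{3/2}/(64\sqrt{\log D})$ exceeds $D$ only when $D$ is above roughly $4\times10^4$. For maps of ordinary size, the obstruction in Theorem 2, which holds for every $D$, is the more relevant one.

We have not treated the boundary case $Db\varrho\asymp1$, narrow spikes for Markov random fields, or unbalanced designs. Families with non-orthogonal parameters, such as the zero-inflated Poisson distribution, also remain open.

## Appendix A: Proofs

Throughout, $c,C>0$ are constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. Squares and exponentials of vectors are taken coordinatewise. We put $p=\kappa/2+a$, so that $2p=D+2a-1$.

### A.1 Marginal Likelihood

Let
$$W_s=\sum_i(y_{si}-\bar y_s)^2,\qquad \hat\gamma_s=\log(W_s/\nu),\qquad z_s=\sqrt m\,\bar y_s,$$
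and put $\tilde z=Pz$, $S=\|\tilde z\|^2$ and $\theta=\sqrt m\,\mu^0$. The vectors $W$ and $z$ are independent. Let the rows of $Q$ form an orthonormal basis of $\mathbf 1^\perp$, and let $K_0=QKQ'$.

After integrating out $\mu$, the posterior has density $w(\gamma)F(v,\gamma)/Z$ with respect to the prior. Here $Z$ is the normalising constant and

$$w(\gamma)=\exp\Big\{-\frac\nu2\sum_s\Psi(\gamma_s-\hat\gamma_s)\Big\},\qquad \Psi(u)=u+e^{-u}-1,$$

$$F(v,\gamma)=(\det\Sigma)^{-1/2}\exp\{-\tfrac12z'Q'\Sigma^{-1}Qz\},\qquad \Sigma=vK_0^{-1}+Q\,\mathrm{diag}(e^\gamma)Q'.$$

We write $h(\gamma)=\int F(v,\gamma)\,\pi(dv)$, where $\pi$ is the prior of $v$. By (M4) and (a.2), there is $M=D^{O(1)}$ such that

$$\pi(v\ge u)\le Mu^{-a}\quad(u>0),\qquad \pi(dv)\ge M^{-1}(1+v)^{-a-1}\,dv.\tag{5}$$

For $E=Q\,\mathrm{diag}(d)Q'$ with all $d_s>0$, the Cauchy–Binet formula and weighted least squares give

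$$\det E=\frac1D\sum_j\prod_{s\ne j}d_s,\qquad z'Q'E^{-1}Qz=\min_u\sum_s\frac{(z_s-u)^2}{d_s}.\tag{6}$$

### A.2 Proof of Theorem 1

Since the intercepts are flat, we may replace each $f_k$ by a vector of i.i.d. $\mathrm N(0,\tau_k^2)$ variables. Up to a common constant, the marginal likelihood of $\tau=\tau_2$ is then

$$Z(\tau)=\int\prod_s\mathbb E\,e^{l_s(\beta_2+g_s)}\;du\,d\beta_2\,\pi(dv),$$

where the expectation is over $g_s\sim\mathrm N(0,\tau^2)$ and

$$l_s(\gamma)=-\frac12\Big\{\nu\gamma+W_se^{-\gamma}+\log(v+e^\gamma)+\frac{(z_s-u)^2}{v+e^\gamma}\Big\}.$$

Put $v_*=\|\theta\|^2/D$, $B_*=1/(1+v_*)$, $l_0=-\frac12\{m+\log(1+v_*)\}$ and $Y_s=1+W_s+z_s^2$. The $Y_s$ are independent and have a uniformly bounded exponential moment of some positive order.

*Lower bound.* Let $(\beta_2,u,v)$ be within $1/D$ of $(0,0,v_*)$. The first three derivatives of $l_s$ at $\beta_2+g$ are bounded by $CY_se^{|g|}$. For any shift $d$, Jensen's inequality gives
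$$\log\mathbb Ee^{l_s(\beta_2+g_s)}\ge\mathbb E\,l_s(\beta_2+d+g_s)-\frac{d^2}{2\tau^2}.$$
Taking $d=\tau^2l_s'(\beta_2)$ and expanding at $\beta_2$, we obtain for $\tau\le1$

$$\log\mathbb Ee^{l_s(\beta_2+g_s)}\ge l_s+\frac{\tau^2}2\big(l_s'^2+l_s''\big)-C\tau^3Y_s^4e^{C\tau^2Y_s}.$$

Moving the parameters to $(0,0,v_*)$ changes the right-hand side by $O(Y_s^2/D)$. At that point,

$$l_s'=\tfrac12(W_s-\nu)+\tfrac12B_*(B_*z_s^2-1),$$
$$l_s''=-\tfrac12W_s+\tfrac12B_*(1-B_*)(B_*z_s^2-1)-\tfrac12B_*^3z_s^2 .$$

The averages over $s$ of $\mathbb Ez_s^2$ and $\mathbb Ez_s^4$ are $1/B_*$ and $m^2k_4+3/B_*^2$. By Chebyshev's inequality,

$$\frac1D\sum_sl_s=l_0+o_P(1),\qquad \frac1D\sum_s(l_s'^2+l_s'')=\tfrac14B_*^4m^2k_4+o_P(1).$$

The neighbourhood used has prior mass $D^{-O(1)}$. Hence, uniformly for small $\tau$,

$$D^{-1}\log Z(\tau)\ge l_0+c\tau^2-C\tau^3-o_P(1).\tag{7}$$

*Upper bound.* Fix $g$ and let $V=v+e^{\beta_2}$. Then $d_s=v+e^{\beta_2+g_s}$ lies between $Ve^{-|g_s|}$ and $Ve^{|g_s|}$, so (6) gives $\det\Sigma\ge V^\kappa e^{-\sum|g_s|}$. Writing the weighted sum of squares in (6) as a sum over pairs and applying Jensen's inequality, we also get

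$$z'Q'\Sigma^{-1}Qz\ge\frac1{2DV}\sum_{s,s'}e^{-|g_s|-|g_{s'}|}(z_s-z_{s'})^2\ge\frac SV\exp\Big\{-\sum_s|g_s|\Big(\frac{\tilde z_s^2}S+\frac1D\Big)\Big\}.$$

We have $S/\kappa=1+v_*+o_P(1)$, $\sum W_s/(\nu D)=1+o_P(1)$ and $\sum z_s/D=o_P(1)$. With probability tending to one, maximising over $V$ therefore gives
$$F\le(eS/\kappa)^{-\kappa/2}e^{C\sum Y_s|g_s|}.$$
The remaining factor integrates over $\beta_2$ to

$$\Gamma\big(\tfrac{\nu D}2\big)\Big(\tfrac12\sum_sW_se^{-g_s}\Big)^{-\nu D/2}e^{-\frac\nu2\sum g_s}\le\Gamma\big(\tfrac{\nu D}2\big)\Big(\tfrac12\sum_sW_s\Big)^{-\nu D/2}e^{C\sum Y_s|g_s|},$$

again by Jensen's inequality. Using Stirling's formula and $\mathbb Ee^{t|g_s|}\le e^{t\tau+t^2\tau^2/2}$, we find uniformly in $0\le\tau\le1$ that

$$D^{-1}\log Z(\tau)\le l_0+C\tau+o_P(1).\tag{8}$$

Choose $\tau_*,\varepsilon>0$ such that the lower bound (7) exceeds $l_0+2\varepsilon$ on $[\tau_*,2\tau_*]$. This interval has prior mass $e^{-o(D)}$. Then choose $\tau_0$ such that the upper bound (8) is below $l_0+\varepsilon$ on $[0,\tau_0]$. The first claim follows, and (1) gives the second. ∎

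### A.3 Global Bounds

**Lemma 5.** *Let $T=\max(1,z'Kz/\kappa)$.*

1. *If $\|\gamma\|_\infty\le1$, then $h(\gamma)\ge e^{-CD}T^{-p}$.*
2. *For all $\gamma$ and $1\le q\le p$,*
$$h(\gamma)\le e^{CD}\,T^{-q}\exp\Big\{\big(q-\tfrac12\big)\max_s\gamma_s^++\tfrac12\sum_s\gamma_s^-\Big\}.$$
*If the integral defining $h$ is restricted to $v\ge v_0\ge1$, the bound can be multiplied by $v_0^{-\min(a,\,p-q)}$.*

*Proof.* By (a.1), $\lambda\ge1$, $I\preceq\lambda K_0^{-1}$ and $\det K_0^{-1}\le1$.

For part 1, restrict the integral to $v\in[T,2T]$, which has prior mass at least $cM^{-1}T^{-a}$. There $TK_0^{-1}\preceq\Sigma\preceq(2T+e\lambda)K_0^{-1}$, so $F\ge e^{-CD}T^{-\kappa/2}$.

For part 2, let $V=\exp(\max_s\gamma_s^+)$ and $u=v+\lambda V\ge1$. Then $\Sigma\preceq uK_0^{-1}$, so the exponential factor of $F$ is at most

$$e^{-z'Kz/(2u)}\le e^{CD}\min\{1,(u/T)^{q+1}\}\le e^{CD}(u/T)^q\min\{u/T,T/u\}.$$

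The first inequality is trivial if $T\le u$. Otherwise $z'Kz=\kappa T$, and it follows from $\sup_{t\ge1}t^{p+1}e^{-\kappa t/2}\le e^{CD}$.

For $v\le V$, we have $u\le(1+\lambda)V$. Keeping in (6) only a term whose product contains the largest $e^{\gamma_s}$ gives $\det\Sigma\ge D^{-1}Ve^{-\sum\gamma_s^-}$. This range thus contributes at most the asserted bound. Under the restriction $v\ge v_0$, it gains the factor $Mv_0^{-a}$.

For $v>V$, we have $v\le u\le(1+\lambda)v$ and $\det\Sigma\ge(v/\lambda)^\kappa$. Splitting into the intervals $[2^j,2^{j+1})$ and using (5), we bound the contribution by

$$e^{CD}T^{-q}\sum_{j\ge0}2^{j(q-p)}\min\{2^j/T,T/2^j\}.$$

The minima sum to at most $4$. Under the restriction, only indices with $2^{j+1}>v_0$ occur, which gives the factor $v_0^{q-p}$. ∎

Taking $q=1$ shows that $Z<\infty$ whenever all $W_s>0$.

Let $\mathcal E$ be the event that $\|\hat\gamma\|_\infty\le1$ and $\nu\|\hat\gamma\|^2\le C_0D$. If $m\ge2p$ and $\nu\|\gamma^0\|^2=o(D)$, then $\mathbb P(\mathcal E)\to1$ for a large enough constant $C_0$, because the $W_se^{-\gamma_s^0}$ are independent $\chi^2_\nu$ variables.

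**Lemma 6.** *If $m\ge2p$ and $D$ is large, then on $\mathcal E$, for all $z$ and $\gamma$,*

$$\frac{w(\gamma)h(\gamma)}Z\le e^{CD}\sum_j\exp\Big\{-\frac\nu4\sum_{s\ne j}\Psi(\gamma_s-\hat\gamma_s)\Big\}.\tag{9}$$

*Proof.* The eigenvalues of $K_0$ are at least $\lambda^{-\kappa}$, so $\mathbb E(\|f_2\|^2\mid\tau_2)\le\kappa\lambda^\kappa\tau_2^2$. Restricting to $\tau_2^2\le(2m\kappa\lambda^\kappa)^{-1}$ shows that the set
$$\{\|f_2\|\le m^{-1/2},\ |\beta_2|\le(mD)^{-1/2}\}$$
has prior mass at least $e^{-CD}$. On this set, $\|\gamma\|_\infty\le1$ and $w(\gamma)\ge e^{-C\nu\|\gamma-\hat\gamma\|^2}\ge e^{-CD}$. Lemma 5 gives $Z\ge e^{-CD}T^{-p}$.

Now put $u=\gamma-\hat\gamma$ and let $j$ maximise $\gamma_j$. By Lemma 5 with $q=p$,

$$\log\frac{w(\gamma)h(\gamma)}Z\le CD+\big(p-\tfrac12\big)u_j^++\tfrac12\sum_su_s^--\frac\nu2\sum_s\Psi(u_s).$$

The assumption $m\ge2p$ says exactly that $p-\frac12\le\frac\nu2$. Since $\Psi(u)\ge(u-1)^+$, we get $(p-\frac12)u_j^+-\frac\nu2\Psi(u_j)\le p$. Since $\Psi(u)\ge u^2/2$ for $u\le0$, we also have $\frac12u_s^-\le\frac\nu4\Psi(u_s)+1$. Apply the first bound to coordinate $j$ if $u_j\ge0$, and the second in all other cases. ∎

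### A.4 Proof of Theorem 2

*Part 1.* Here constants may depend on everything except $A$. Let the first region be the shifted one, so that $T\asymp A^2$.

Consider the set where $v\le1$, $0\le\gamma_1-2\log A\le1$ and $|\gamma_s|\le1$ for $s\ge2$. On it, (6) gives $F\ge c/A$, and $w\ge cA^{-\nu}$. Integrating the slab over $\tau_2\in[\log A,2\log A]$ shows that the prior density of $\gamma$ is at least $c(\log A)^{-2p}$ there. Hence

$$Z\ge cA^{-m}(\log A)^{-2p}.\tag{10}$$

For upper bounds, note that
$$w(\gamma)e^{\frac12\sum\gamma_s^-}\le Ce^{-\frac\nu2\sum|\gamma_s|},\qquad \max_s\gamma_s^+\le\min_s|\gamma_s|+2\|f_2\|_\infty .$$
For $m/2\le q\le\min(p,m/2+1/4)$, Lemma 5 therefore gives
$$w(\gamma)h(\gamma)\le CA^{-2q}e^{(2q-m)\|f_2\|_\infty}\sum_se^{-|\gamma_s|/4},$$
and so

$$\int w(\gamma)h(\gamma)\,d\beta_2\le CA^{-2q}e^{(2q-m)\|f_2\|_\infty}.\tag{11}$$

As $m<2p$, we can take $q>m/2$. The exponential in (11) has bounded prior mean on $\{\tau_2\le L\}$, so (10) yields $\Pi(\tau_2\le L\mid y)\to0$. The limit of $\pi_{\rm in}$ follows from (1).

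Taking $q=m/2$ and $v_0=A^\varepsilon$ in Lemma 5 shows in the same way that $\Pi(v\ge A^\varepsilon\mid y)\to0$.

Finally, the set $\{v\le A^\varepsilon,\|f_1\|>A^\varepsilon\}$ has prior probability at most $Ce^{-cA^\varepsilon}$. For fixed $f_1$, the likelihood integrated over $\beta_1$ is at most $Cw(\gamma)e^{\frac12\sum\gamma_s^-}$, whose integral over $\beta_2$ is bounded. By (10), this set has vanishing posterior probability.

*Part 2.* Given $\tau_2>0$, the prior of $\gamma$ has Lebesgue density at most $e^{CD}\tau_2^{-\kappa}\exp\{-\gamma'K\gamma/(2\tau_2^2)\}$. We integrate the $j$-th term of (9) against this density, starting with $\gamma_j$. That coordinate contributes at most $\tau_2(2\pi/K_{jj})^{1/2}$, where $K_{jj}\ge\lambda^{-\kappa}/2$. Each of the other $\kappa$ coordinates contributes at most $C\nu^{-1/2}$. On $\mathcal E$, for all $z$,

$$\Pi(x>L\mid y)\le e^{CD}\nu^{-\kappa/2}(2L/\nu)^{-(\kappa-1)/2}\le e^{CD}L^{-(\kappa-1)/2}.\tag{12}$$

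This is at most $e^{-D}$ for large $L$. If $mb\varrho\to\infty$, then
$$R(L)\le\Big(\frac{L}{\nu b\varrho}+\frac r\varrho\Big)^{a+1/2}=\sqrt r+o(1),$$
and the claim follows from (1) and (2). ∎

### A.5 Local Expansion

Assume (b.1) and (b.2), and put $\bar\Delta=\max(\Delta_0,\Delta_1)$. Then $\bar\Delta\to0$, $D\bar\Delta^2\to\infty$ and $\Delta\le2\bar\Delta$. Moreover $\mathbb P(\mathcal E)\to1$, so (9) and (12) are available.

Passing to subsequences, we may assume that either $m/D\to\infty$ or $m=O(D)$. In the first case set $x_0=L$, with $L$ from (12). In the second set $x_0=\bar\Delta^{1/2}$. In both cases $x_0D/m\to0$ and $\bar\Delta=o(x_0)$. Write $B=1/(1+v)$.

**Lemma 7.** *There are constants $L_1,L_2$ and a sequence $\varepsilon_D\to0$ such that the set*
$$G=\big\{\|f_2\|\le L_1\sqrt{Dx_0/\nu},\ \ |\beta_2|\le L_2/\sqrt\nu,\ \ |B/B_0-1|\le\varepsilon_D\big\}$$
*satisfies $\Pi(G^c\cap\{x\le x_0\}\mid y)\to0$ in probability.*

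*Proof.* For each $f_2$, the bound (9) integrates over $\beta_2$ to at most $e^{CD}$. Given $x\le x_0$, the first constraint fails with prior probability at most $\mathbb P(\chi^2_\kappa>L_1^2D/2)$. This is $o(e^{-CD})$ for large $L_1$.

Under the first constraint, at least $D/2+1$ indices satisfy $|f_{2,s}-\hat\gamma_s|\le C/\sqrt\nu$. For $|\beta_2|>L_2/\sqrt\nu$ with $L_2$ large, (9) is then at most $\exp\{CD-c\nu D\min(\beta_2^2,|\beta_2|)\}$. Its integral over this range tends to zero.

The first two constraints imply $\|\gamma\|_\infty=o(1)$. Also $S=(1+o_P(1))\kappa/B_0$. With $u=B/B_0$, it follows uniformly in such $\gamma$ and in $v$ that

$$\log F(v,\gamma)=\frac\kappa2\{\log B_0+\log u-u+o_P(1+u)\}.$$

By (5), the event $u\le U$ has prior probability at most $CM(UB_0)^a$. The event $1-\varepsilon\le u\le1$ has prior probability at least $c_\varepsilon M^{-1}B_0^a$. The function $\log u-u$ has a unique maximum at one and decreases linearly at infinity. Summing over unit intervals of $u$, the factors $B_0^a$ cancel, and the conditional posterior of $u$ given $\gamma$ concentrates at one, uniformly in $\gamma$. ∎

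Let $\mathcal L(x)$ be the integral of $1_G\,wF$ against the prior of $(v,\gamma)$ given $x$.

**Lemma 8.** *There is $\mathcal L_0$, not depending on $x$, such that uniformly in $0\le x\le x_0$,*

$$\log\frac{\mathcal L(x)}{\mathcal L_0}=\ell(x)+o_P(D\bar\Delta^2+Dx^2),\qquad \ell(x)=\frac\kappa2\Big\{\frac{(1+\Delta)x}{1+x}-\log(1+x)\Big\}.$$

*Proof. Step 1: expansion in $\gamma$.* With $H=Q\,\mathrm{diag}(e^\gamma-1)Q'$, we have $\Sigma=B^{-1}(I+BH)$. On $G$, the operator norm of $H$ tends to zero and $\mathrm{tr}H^2=O(\|\gamma\|^2)$. Expanding the determinant and the inverse gives

$$\log\frac{F(v,\gamma)}{F(v,0)}=\frac12\sum_s\Big(B^2\tilde z_s^2-\frac{B\kappa}D\Big)\gamma_s+O\Big(\sum_s(1+B^2\tilde z_s^2)\gamma_s^2\Big).$$

Similarly,

$$\log\frac{w(\gamma)}{w(0)}=\frac12\sum_s(W_s-\nu)\gamma_s-\frac\nu4\|\gamma\|^2+O\Big(\sum_s|W_s-\nu|\gamma_s^2+\nu\sum_s|\gamma_s|^3\Big).$$

On $G$, each of $\|W-\nu\mathbf 1\|$, $\|\mathbf 1+B^2\tilde z^2\|$ and $\nu\|\gamma\|$ is $O_P(\sqrt{\nu D})$. By the Cauchy–Schwarz inequality, both remainders are $O_P(\sqrt{\nu D})\|\gamma\|_4^2$. In terms of $t=\sqrt{\nu/2}\,\gamma$, this reads

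$$\Big|\log\frac{w(\gamma)F(v,\gamma)}{w(0)F(v,0)}-\zeta't+\tfrac12\|t\|^2\Big|\le\rho\|t\|_4^2,\tag{13}$$

where $\rho=O_P(\sqrt{D/\nu})$ depends on the data only, and
$$\zeta_s=\frac{W_s-\nu+B^2\tilde z_s^2-B\kappa/D}{\sqrt{2\nu}}.$$

*Step 2: the vector $\zeta$.* Let $\zeta_0=\mathbf 1'\zeta/\sqrt D$. We claim that, uniformly in $|B/B_0-1|\le\varepsilon_D$,

$$\zeta_0=O_P(1),\qquad\|P\zeta\|^2=\kappa(1+\Delta)+o_P(D\bar\Delta),\qquad\|P\zeta\|_4^2=O_P(D\bar\Delta).\tag{14}$$

Write $P\zeta=P\xi+P\omega$, with

$$\xi=\frac{W-\mathbb EW}{\sqrt{2\nu}},\qquad\omega=\frac{\nu(e^{\gamma^0}-\mathbf 1)+B^2\tilde z^2}{\sqrt{2\nu}}.$$

The $\xi_s$ are independent and centred, with variances $e^{2\gamma_s^0}$ and bounded fourth moments. Since $\gamma^0$ is centred and $\|\gamma^0\|\to0$, we have
$$\|P\xi\|^2=\kappa+O_P(\sqrt D),\qquad \|P\xi\|_4^2=O_P(\sqrt D).$$
The quantities $\nu\sum_s(e^{\gamma^0_s}-1)$, $B^2S$ and $B\kappa$ are all $O_P(D)$, which gives the claim for $\zeta_0$.

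Next, $\|\tilde z^2-\theta^2\|=O_P(\|\theta\|+\sqrt D)$, $B_0\|\theta\|\le\sqrt\kappa$ and $B_0^2\theta^2=m\phi$. Hence
$$\big\|\omega-\sqrt{\nu/2}\,(\gamma^0+\phi)\big\|=o\big(\sqrt{D\bar\Delta}\big)+O_P(1).$$
This gives $\|P\omega\|^2=\kappa\Delta+o_P(D\bar\Delta)$.

Finally, $\omega$ is a combination, with bounded coefficients, of two vectors that do not depend on $B$, are independent of $\xi$, and have norm $O_P(\sqrt{D\bar\Delta})$. Thus $\xi'P\omega=O_P(\sqrt{D\bar\Delta})$. Since $\sqrt D=o(D\bar\Delta)$, (14) follows.

*Step 3: integration.* Given $x$, the coordinate $t_0=\mathbf 1't/\sqrt D$ has a flat prior and $Pt\sim\mathrm N(0,xP)$. Put $\bar x=x/(1+x)$. Up to a constant factor, the prior integral of $\exp(\zeta't-\|t\|^2/2)$ is

$$\exp\Big\{\tfrac12\zeta_0^2+\tfrac12\bar x\|P\zeta\|^2-\tfrac\kappa2\log(1+x)\Big\}.$$

By (14), its logarithm is $\ell(x)$ up to the permitted error. It remains to account for the remainder in (13) and for the restriction to $G$.

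Under the normalised integrand, $t_0\sim\mathrm N(\zeta_0,1)$ and $Pt=\bar xP\zeta+\sqrt{\bar x}PN$, with $N$ an independent standard normal vector. Therefore

$$\|t\|_4^2\le3\big(t_0^2D^{-1/2}+\bar x^2\|P\zeta\|_4^2+\bar x\|PN\|_4^2\big).$$

The map $N\mapsto\|PN\|_4$ is 1-Lipschitz and has mean $O(D^{1/4})$. Gaussian concentration gives $\log\mathbb Ee^{u\|PN\|_4^2}\le Cu\sqrt D$ for $0\le u\le c$. As $\rho=O_P(1)$ and $\rho\bar x\le\rho\sqrt{x_0}=o_P(1)$,

$$\log\mathbb Ee^{\rho\|t\|_4^2}=O_P\big(1+x^2D\bar\Delta+x\sqrt D\big)=o_P(D\bar\Delta^2+Dx^2).$$

This gives the upper bound.

For the lower bound, note that $\mathbb E\rho\|t\|_4^2$ obeys the same estimate, and that $\mathbb E\|Pt\|^2\le3Dx_0$ with probability tending to one. If $L_1$ is large, Markov's inequality shows that the normalised integrand gives mass at least $1/2$ to the set where $\|t\|_4^2\le4\mathbb E\|t\|_4^2$ and the first two constraints of $G$ hold. Restricting to this set gives the lower bound.

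All estimates are uniform in $B$. The lemma follows with $\mathcal L_0$ proportional to $w(0)\int_{|B/B_0-1|\le\varepsilon_D}F(v,0)\,\pi(dv)$. ∎

### A.6 Proof of Theorem 3

We call the prior integral of $\mathcal L/\mathcal L_0$ over a subset of $[0,x_0]$ its *weight*. By Lemma 7, a subset has vanishing posterior probability if its weight is negligible compared with that of another subset. We use three facts.

First, $\ell(0)=0$ and

$$\ell'(x)=\frac{\kappa(\Delta-x)}{2(1+x)^2}.\tag{15}$$

Second, the prior density of $x$ on $(0,\infty)$ is decreasing, and becomes increasing after multiplication by $x^{a+1}$.

Third, the slab density on $(0,1]$ is of order $(\nu bx)^{-1/2}$, and the definition of $\Delta_1$ gives

$$\{\Delta_1/(\nu b)\}^{1/2}=\exp\{-(1+o(1))D\Delta_1^2/4\}.\tag{16}$$

*Part 1.* Here $\bar\Delta=O(\Delta)$. By Lemma 8 and (15), uniformly on $[0,\Delta]$,
$$\log(\mathcal L(x)/\mathcal L_0)=\tfrac D4(2\Delta x-x^2)+o_P(D\Delta^2).$$
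Fix a small $\varepsilon>0$ and let $J=[(1-\varepsilon/2)\Delta,\Delta]$. By (16), the log-weight of $J$ is at least

$$\tfrac14D\Delta^2\{1-\varepsilon^2/4-(1+\eta)^{-2}-o_P(1)\}.$$

The log-weight of $[0,\varepsilon\Delta]$ is at most $\frac14D\Delta^2\{2\varepsilon+o_P(1)\}$, so this interval is negligible for small $\varepsilon$.

The interval $[\varepsilon\Delta,(1-\varepsilon)\Delta]$ has prior mass at most a constant times that of $J$. On it, $\log\mathcal L$ is smaller than on $J$ by at least $c\varepsilon^2D\Delta^2\to\infty$. Thus $\Pi(x\ge(1-\varepsilon)\Delta\mid y)\to1$.

This proves the claim for $r=0$. For $0<r\to0$, (1) gives

$$R(u\Delta_2)\to u^{a+1/2}\qquad\text{for each fixed }u>0.\tag{17}$$

Apply this with $u=(1-\varepsilon)(1+\eta)>1$.

*Part 2.* Now $x_0=L$, and $\Pi(x>L\mid y)\to0$ by (12). On $[0,L]$, (15) gives

$$\frac{\kappa(x-\Delta)^2}{4(1+L)^2}\le\ell(\Delta)-\ell(x)\le\frac{\kappa(x-\Delta)^2}4.$$

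Fix $\varepsilon>0$ and compare $[\Delta+\varepsilon\bar\Delta,L]$ with $J=(\Delta,\Delta+\varepsilon\bar\Delta/(4+4L)]$. The prior density is decreasing. With probability tending to one, the ratio of the two weights is therefore at most

$$\frac1{|J|}\int_{\varepsilon\bar\Delta}^\infty\exp\Big\{\frac{\kappa(\varepsilon^2\bar\Delta^2-4u^2)}{32(1+L)^2}\Big\}\,du\to0 .$$

Hence $\Pi(x\le\Delta+\varepsilon\bar\Delta\mid y)\to1$. Since $\bar\Delta=O(\Delta^*)$, the posterior concentrates on $x\le(1-\eta/2)\Delta^*$.

Along subsequences with $\Delta_2\ge\Delta_1$, the claim now follows from (17).

Along subsequences with $\Delta_2<\Delta_1$, we use (16) and $\max\ell\le\kappa\Delta^2/4$. The slab contribution to the weight of $[0,\Delta_1]$ is at most
$$\exp\big\{-\tfrac14D\Delta_1^2\,[1-(1-\eta)^2-o_P(1)]\big\}.$$
The spike has scale $r\nu b=\Delta_2r^{1/(2a+1)}=o(\Delta_1)$. By Lemma 8, its contribution is at least $\exp\{-o_P(D\Delta_1^2)\}$. Thus $\pi_{\rm in}\to0$ in probability. ∎

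### A.7 Proof of Corollary 4

If $m<D+2a-1$, apply part 1 of Theorem 2 to each realisation of the errors. Since $1/(1+r^a)>1/2$, dominated convergence gives $\mathcal R=1$. Together with part 2 of Theorem 2, this proves part 1.

For part 2, we may assume $m\ge D+2a-1$. The condition $Db\varrho\to0$ implies $r\to0$ and $m^*/D\to\infty$. The two terms of $m^*$ solve, asymptotically, the equations $D/(32m)=\Delta_2$ and $D/(32m)=\Delta_1$. For the second, note that $\Delta_1\sim2\sqrt{\log D/D}$ when $m=D^{3/2+o(1)}$. Both $\Delta_1$ and $\Delta_2$ increase with $m$.

If $m\ge(1+\eta)m^*$, it follows from (4) that, for some $\eta'>0$ and all $\mu^0$,
$$\Delta\le\Delta_0\le D/(32m)\le(1-\eta')\Delta^*.$$
Part 2 of Theorem 3 applies to every sequence of location effects, so $\mathcal R\to0$.

If $m\le(1-\eta)m^*$, then $\Delta^*\to0$ and $D/(32m)\ge(1+2\eta')\Delta^*$ for some $\eta'>0$. Take $\mu^0=APe_1$, where $e_1$ is the first unit vector. Then

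$$\Delta\sim\Delta_0\sim\frac{mA^4}{2D(1+mA^2/D)^4}.$$

As $A^2$ runs from $0$ to $D/m$, $\Delta$ moves continuously from $0$ to $(1+o(1))D/(32m)$. We can therefore choose $A$ in this range with $\Delta=(1+\eta')\Delta^*$, and then $A^4=O(D\Delta^*/m)\to0$. Part 1 of Theorem 3 gives $\mathcal R\to1$. ∎
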